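\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact Convergence Orders of Monotone Hamilton-Jacobi Schemes for Two Classes of State-Constrained Control Problems with Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Tomlin solve two classes of state-constrained problems, with the maximum or the minimum of a cost over time, through Hamilton-Jacobi (HJ) equations with one auxiliary variable. This paper determines how accurate that method can be in the optimal control setting. We consider monotone Markov chain schemes with a fixed stencil, a time step comparable to the grid size $h$, and numerical diffusion in the auxiliary variable, such as the first-order Lax-Friedrichs scheme. We assume smooth data, an unsaturated optimal control, global quadratic growth conditions, and one state constraint of order $r$ that has a nonzero multiplier and is active only strictly between the initial time and the optimal terminal time. For $r\ge2$, the error in the computed value is positive and, up to constant factors, equals an explicit dyadic sum determined by the multiplier. It has exact order $h^{(2r-1)/(4r-3)}$ for finitely many touch points, and exact order $h^{2r/(4r-1)}$, also for $r=1$, if the multiplier has a nonzero absolutely continuous part. A double integrator attains the orders $3/5$ and $4/7$ on open sets of initial states where the value is analytic.
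\end{abstract}

\section{Introduction}

A state constraint can be removed from an optimal control problem by adding a variable $z$ for the remaining cost budget. The augmented problem has a continuous value function $V(t,x,z)$ that solves a Hamilton-Jacobi (HJ) equation, and the constrained value is read off as the least $z$ with $V\le0$. Altarovici, Bokanowski, and Zidani \cite{ABZ} developed this method for a fixed terminal time. Lee and Tomlin \cite{LT} extended it to two classes of problems in which the terminal time maximizes or minimizes the cost. They obtained four HJ equations and gave grid algorithms for them. They also observed that numerical error in $V$ makes the recovered value inaccurate, but did not quantify the effect.

The known error estimates fall into two groups. For Lipschitz data, monotone schemes have error $O(h^{1/2})$ on a grid of size $h$ \cite{CL}, and \cite{BFZ} extends this bound to obstacle equations arising from state constraints. The second group uses additional structure. For uniformly convex Hamiltonians, \cite{CD} proves the optimal vanishing viscosity rate $\varepsilon\log(1/\varepsilon)$. Viscous approximations of state-constrained equations with coercive Hamiltonians are treated in \cite{HT,DNT}, and a semi-Lagrangian scheme for minimum time problems in \cite{AL}. The augmented Hamiltonian is positively homogeneous, hence not uniformly convex. It is also not coercive in the state gradient when the control reaches the constraint through two or more integrations, as with a position constraint on a mechanical system. We know of no earlier result that identifies the convergence order in this situation.

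This paper finds that order. The result depends on the order $r$ of the constraint and on its Lagrange multiplier $\mu$, which is a measure in time. The mechanism is as follows. Over a time interval $I$, numerical diffusion acts like a random displacement of size $\sqrt{h|I|}$. The controller can keep this distance from the constraint, at cost $\mu(I)\sqrt{h|I|}$. It can also cancel the displacement through $r$ integrators, at cost $h|I|^{2-2r}$. This suggests the quantity
\begin{equation}
\mathcal E_h\coloneqq\sum_{I\text{ dyadic}}\min\Big\{\mu(I)\sqrt{h|I|},\ h|I|^{2-2r}\Big\}.
\label{eq:E}
\end{equation}

\subsection{Contribution}

We treat smooth optimal control problems with one binding constraint, an unsaturated optimal control, and quadratic growth, discretized by monotone schemes that diffuse in $z$ (Assumptions \ref{as:smooth}--\ref{as:diff}). For $r\ge2$, we prove that the error in the recovered value lies between two positive multiples of $\mathcal E_h$. This holds for each individual problem and for all four equations of \cite{LT}. The resulting exponents of $h$, together with one for $r=1$, include the following.
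\begin{center}
\begin{tabular}{l|cccc}
multiplier & $r=1$ & $r=2$ & $r=3$ & general $r$\\\hline
finitely many atoms & & $3/5$ & $5/9$ & $(2r-1)/(4r-3)$\\
nonzero absolutely continuous part & $2/3$ & $4/7$ & $6/11$ & $2r/(4r-1)$
\end{tabular}
\end{center}
Thus the general exponent $1/2$ can be improved under these assumptions, but for $r\ge2$ never beyond $3/5$. We also show that, under a nonresonance condition, no fixed enlargement of the stencil removes the lower bound at a touch point. An example with a saturated control has error at least of order $h^{1/2}$.

The lower bounds also apply to the class of zero-sum games, which contains these problems. The upper bound is proved only for optimal control. The implementation in \cite{LT} uses WENO differences, which are not monotone and are not covered here.

Several tools are borrowed. We read a scheme as a controlled Markov chain \cite{KD}, and we bound stopping problems by dominating martingales, as in \cite{Rogers}. The proofs lead to the problem of causally tracking a martingale with small control energy. For one integrator and a tube of constant width around Brownian motion, this was studied in \cite{LS}. Our construction for $r$ integrators and an arbitrary measure adapts coefficient thresholding \cite{DJ} and measure-adapted dyadic partitions \cite{BS}.

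\subsection{Organization}

Section \ref{sec:prob} states the two problems and the assumptions. Section \ref{sec:scheme} defines the schemes. Section \ref{sec:noise} describes the effect of numerical diffusion near the optimal trajectory. Section \ref{sec:main} gives the lower and upper bounds, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Two Classes of State-Constrained Problems}
\label{sec:prob}

Fix an initial state $x_0\in\R^n$. For a measurable control signal $\alpha:[0,T]\to A$, let
\[
\dot{\mathrm x}(s)=f(s,\mathrm x(s),\alpha(s)),\quad \mathrm x(0)=x_0,\qquad
Y(\tau,\alpha)\coloneqq\int_0^\tau L(s,\mathrm x(s),\alpha(s))\,ds+g(\tau,\mathrm x(\tau)).
\]
The following are the problems of \cite{LT} in the optimal control setting.

\begin{problem}
Find the infimum $\vartheta_1$ of $\max_{\tau\in[0,T]}Y(\tau,\alpha)$ over all $\alpha$ with $c(s,\mathrm x(s))\le0$ on $[0,T]$.
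\end{problem}

\begin{problem}
Find the infimum $\vartheta_2$ of $Y(\tau,\alpha)$ over all $\tau\in[0,T]$ and $\alpha$ with $c(s,\mathrm x(s))\le0$ on $[0,\tau]$.
\end{problem}

We fix one of them, Problem $i$.

\begin{assumption}[Smoothness]\label{as:smooth}
The set $A$ is compact and convex. The dynamics $f$ and the scalar functions $L,g,c$ are $C^2$ and are bounded together with their first and second derivatives.
\end{assumption}

Unbounded data can be cut off outside a ball containing all trajectories from $x_0$. This changes neither problem, and we do it in the examples without further comment.

\begin{assumption}[Multiplier and quadratic growth]\label{as:growth}
There are a control $\alpha_*$ of bounded variation with trajectory $\mathrm x_*$, times $0<t_-<t_+<\tau_*\le T$, a nonzero finite measure $\mu\ge0$, and $\kappa>0$ with the following properties. Write $T_1=T$, $T_2=\tau_*$, $c_*(t)=c(t,\mathrm x_*(t))$, and $\vartheta=Y(\tau_*,\alpha_*)$.
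\begin{enumerate}
\item We have $c_*\le0$ on $[0,T_i]$ and $c_*<0$ on $[0,T_i]\setminus(t_-,t_+)$. The measure $\mu$ is supported on $\{t\in(t_-,t_+):c_*(t)=0\}$.
\item Define
\begin{align}
\Lambda(\tau,\alpha)&\coloneqq\big(1+\mu((\tau,T])\big)\big(Y(\tau,\alpha)-\vartheta\big)+\int_{[0,\tau]}c(t,\mathrm x(t))\,d\mu(t),\label{eq:Lambda}\\
\rho(\tau,\alpha)^2&\coloneqq(\tau-\tau_*)^2+\int_0^{\tau\wedge\tau_*}|\alpha-\alpha_*|^2\,ds.\notag
\end{align}
Then
\begin{equation}
\Lambda(\tau,\alpha)\ge\kappa\,\rho(\tau,\alpha)^2\label{eq:growth}
\end{equation}
for every $\alpha$, with $\tau=\tau_*$ in Problem 1 and with every $\tau\in[0,T]$ in Problem 2.
\item In Problem 1, $Y(\tau,\alpha_*)\le\vartheta-\kappa(\tau-\tau_*)^2$ for all $\tau\in[0,T]$.
\end{enumerate}
\end{assumption}

For $\tau\ge t_+$, $\Lambda$ is the usual Lagrangian minus $\vartheta$. Since the integral in \eqref{eq:Lambda} is nonpositive for feasible controls, Assumption \ref{as:growth} implies that $\alpha_*$ is optimal and $\vartheta_i=\vartheta$. For linear dynamics and convex data that are uniformly convex in the control, \eqref{eq:growth} at $\tau=\tau_*$ follows from the first-order optimality conditions.

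Let $F=D_xf$, $G=D_af$, and $\gamma_0=D_xc$, evaluated along $(\mathrm x_*,\alpha_*)$. Gradients are row vectors. Let $\Phi(t,s)$ be the transition matrix of $F$.

\begin{assumption}[Order $r$]\label{as:order}
On $[0,t_+]$, the functions $\gamma_0,\dots,\gamma_{r-1}$ defined by $\gamma_{j+1}=\dot\gamma_j+\gamma_jF$ are Lipschitz, $\gamma_jG=0$ for $j<r-1$, and $|\gamma_{r-1}G|\ge\kappa$.
\end{assumption}

This is the linearized form of the usual requirement that the control first appear in the $r$th time derivative of $c$ \cite{HSV}. The next assumption is used only for the upper bound.

\begin{assumption}[Unsaturated control]\label{as:interior}
The values of $\alpha_*$ lie in a compact subset of the interior of $A$.
\end{assumption}

\section{Monotone Schemes for the Hamilton-Jacobi Equations}
\label{sec:scheme}

\subsection{Schemes for Problems 1 and 2 (time-varying case)}

Write $\xi=(x,z)$ and $\mathbf f=(f,-L)$. The grid is $(x_0,0)+h\Z^{n+1}$; other fixed aspect ratios are obtained by rescaling coordinates. The grid times are $t_k=k\Delta$ with $\Delta=T/K$, and $\lambda=\Delta/h$ stays in a fixed compact subset of $(0,\infty)$.

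Fix a finite stencil $D\subset\Z^{n+1}$. In this paper, a \emph{monotone scheme} is an operator
\begin{equation}
(S_kV)(\xi)=\min_{a\in A}\sum_{d\in D}\pi_d(k,\xi,a)V(\xi+hd),
\qquad
\sum_{d\in D}\pi_d(k,\xi,a)\,d=\lambda\mathbf f(t_{k+1},x,a),
\label{eq:scheme}
\end{equation}
where $\pi$ is a probability vector that is continuous in $a$. The algorithms of \cite{LT} start from $V_i^K=\max\{c,g-z\}$ and compute
\begin{equation}
V_1^k=\max\{c,\ g-z,\ S_kV_1^{k+1}\},\qquad
V_2^k=\max\big\{c,\ \min\{g-z,\ S_kV_2^{k+1}\}\big\},
\label{eq:alg}
\end{equation}
with $c$ and $g$ evaluated at the current grid time. The recovered value is
\[
\vartheta_i^h\coloneqq\inf\{z\in h\Z:V_i^0(x_0,z)\le0\}.
\]
The following assumption is used only for lower bounds.

\begin{assumption}[Diffusion in $z$]\label{as:diff}
There is $\kappa_0>0$, independent of $h$, such that $\operatorname{Var}_\pi(v\cdot d)\ge\kappa_0v_z^2$ for all $v=(v_x,v_z)\in\R^{n+1}$ and all $(k,\xi,a)$.
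\end{assumption}

The standard nearest-neighbor schemes have
\[
\pi_{\pm e_j}=\tfrac\lambda2(\sigma_j\pm\mathbf f_j),\qquad \pi_0=1-\lambda\textstyle\sum_j\sigma_j,\qquad \sigma_j\ge|\mathbf f_j|.
\]
Coefficients $\sigma_j$ independent of $a$ give the Lax-Friedrichs scheme with first-order differences, and $\sigma_j=|\mathbf f_j|$ gives the upwind scheme. By the Cauchy-Schwarz inequality,
\[
\operatorname{Var}_\pi(v\cdot d)=\lambda\textstyle\sum_j\sigma_jv_j^2-\lambda^2(v\cdot\mathbf f)^2\ge\lambda\pi_0\sum_j\sigma_jv_j^2 .
\]
So Assumption \ref{as:diff} holds if $\pi_0$ and $\sigma_z$ are bounded away from zero. The first requirement is a strict CFL condition. The second is automatic when $|L|$ is bounded away from zero.

\subsection{Schemes for Problems 1 and 2 (time-invariant case)}

For time-invariant data, \cite{LT} replaces the Hamiltonian by its minimum or maximum with zero and drops the term $g-z$. The updates become
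\begin{equation}
V_1^k=\max\{c,\ V_1^{k+1},\ SV_1^{k+1}\},\qquad
V_2^k=\max\big\{c,\ \min\{V_2^{k+1},\ SV_2^{k+1}\}\big\}.
\label{eq:algTI}
\end{equation}
Lemma \ref{lem:TI} shows that it suffices to analyze \eqref{eq:alg}.

\begin{lemma}[Equivalence of the two updates]\label{lem:TI}
If $c$, $g$, and $S_k=S$ do not depend on time, then \eqref{eq:alg} and \eqref{eq:algTI} give the same iterates.
\end{lemma}
\textbf{Proof.} Consider the iterates of \eqref{eq:alg}. Monotonicity and backward induction give $V_1^K\le V_1^{k+1}\le V_1^k$. Since $V_1^k=\max\{V_1^K,SV_1^{k+1}\}$, we may replace $V_1^K$ by $V_1^{k+1}\ge c$ in this formula. Similarly, $c\le V_2^k\le V_2^{k+1}\le V_2^K$ and $V_2^k=\min\{V_2^K,\max\{c,SV_2^{k+1}\}\}$, so we may replace $V_2^K$ by $V_2^{k+1}$. These replacements give \eqref{eq:algTI}. \qed

\section{Numerical Diffusion near the Optimal Trajectory}
\label{sec:noise}

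From now on, Assumptions \ref{as:smooth}--\ref{as:order} hold and $h$ is sufficiently small. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$, and $\asymp$, may depend on the problem, the stencil, the range of $\lambda$, and the constants in the hypotheses. They do not depend on $h$, $z$, or the controls. We write $|\mu|$ for the mass of $\mu$.

The scheme defines a controlled Markov chain $\xi_k=(x_k,z_k)$. It starts at $(x_0,z)$ and jumps by $hd$ with probability $\pi_d(k,\xi_k,a_k)$. The control $a_k$ is adapted, that is, determined by the history $\mathcal F_k$ up to step $k$. For $t\in[t_k,t_{k+1})$, set $\mathcal F(t)=\mathcal F_k$ and
\[
M(t)=(M^x(t),M^z(t))\coloneqq\xi_k-\xi_0-\Delta\sum_{j<k}\mathbf f(t_{j+1},x_j,a_j),\qquad \nu\coloneqq\sup_{t\le T}|M(t)|.
\]
Then $M$ is a martingale with $O(1/h)$ jumps, each of size $O(h)$. Integrals with respect to $M$ are finite sums.

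Define the costate and the remaining multiplier mass by
\begin{align*}
p(s)&\coloneqq D_xg(\tau_*,\mathrm x_*(\tau_*))\Phi(\tau_*,s)+\int_s^{\tau_*}D_xL(t,\mathrm x_*,\alpha_*)\Phi(t,s)\,dt+\int_{[s,T]}\gamma_0(t)\Phi(t,s)\,d\mu(t),\\
w(s)&\coloneqq1+\mu([s,T]).
\end{align*}
Both are deterministic, left-continuous, and of bounded variation on $[0,T]$. Put
\begin{equation}
\mathbf n(t,s)\coloneqq\big(\gamma_0(t)\Phi(t,s),0\big)-\frac{(p(s),-1)}{w(s)},\qquad
m(t)\coloneqq\int_{(0,t]}\frac{(p,-1)}{w}\,dM,\qquad
W(t)\coloneqq\int_{(0,t]}\mathbf n(t,s)\,dM(s).
\label{eq:W}
\end{equation}
The martingale $m$ will serve as a common moving level for the cost and the constraint, and $W$ is the noise in the constraint relative to that level. The $z$-component of $\mathbf n$ is $1/w\ge1/(1+|\mu|)$. Hence diffusion in $z$ always contributes to $W$, although $c$ does not depend on $z$.

For a control signal $\alpha$, define the perturbed trajectory, constraint, and cost by
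\begin{gather*}
X(t)=x_0+\int_0^tf(s,X,\alpha)\,ds+M^x(t),\qquad \tilde c(t)=c(t,X(t)),\\
\tilde Y(t)=\int_0^tL(s,X,\alpha)\,ds+g(t,X(t))-M^z(t).
\end{gather*}

\begin{lemma}[Noise estimates]\label{lem:noise}
For any adapted controls, $\sup|m|+\sup|W|\lesssim\nu\lesssim1$ and $\E\nu^2\lesssim h$. For every $q\ge2$,
\begin{equation}
\E|W(t)-W(s)|^q\le C_q\big(h(|t-s|+h)\big)^{q/2}.\label{eq:moment}
\end{equation}
If $a_k$ is the mean of $\alpha$ on $[t_k,t_{k+1})$ for each $k$, then for $t\in[t_k,t_{k+1})\cap[0,T]$,
\begin{equation}
|c(t_k,x_k)-\tilde c(t)|+\big|g(t_k,x_k)-z_k-(\tilde Y(t)-z)\big|\lesssim h+\sum_j\int_{t_j}^{t_{j+1}}|\alpha-a_j|^2ds.
\label{eq:compare}
\end{equation}
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:noise}.

Write $u=\alpha-\alpha_*$. The linearized effect of $u$ on the constraint is
\[
(\mathcal Ku)(t)\coloneqq\int_0^t\gamma_0(t)\Phi(t,s)G(s)u(s)\,ds.
\]
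Let $\tilde\Lambda(\tau)$ denote \eqref{eq:Lambda} with $\tilde Y$ and $\tilde c$ in place of $Y$ and $c$.

\begin{lemma}[Pathwise expansion]\label{lem:expand}
For every $\alpha$ and all $t,\tau\in[0,T]$,
\begin{align}
\tilde c(t)-m(t)&=c_*(t)+W(t)+(\mathcal Ku)(t)+O\big(\nu^2+\|u\|_{L^2(0,t)}^2\big),\label{eq:expc}\\
\tilde\Lambda(\tau)&=\Lambda(\tau,\alpha)+m(\tau)+\int m(t\wedge\tau)\,d\mu(t)+O\big(\nu^2+\nu\rho(\tau,\alpha)\big).\label{eq:expL}
\end{align}
For $0\le s\le t\le t_+$,
\begin{equation}
|\gamma_0(t)\Phi(t,s)G(s)|\lesssim(t-s)^{r-1}.\label{eq:kernel}
\end{equation}
Finally, for every smooth $y$ that vanishes near $0$, there is $u$ with $\mathcal Ku=-y$ on $[0,t_+]$. It depends causally on $y$ and satisfies $\|u\|\lesssim\|y^{(r)}\|$ in both $L^2(0,t_+)$ and $L^\infty(0,t_+)$.
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:expand}.

\section{Error Bounds for Problems 1 and 2}
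\label{sec:main}

The dyadic intervals of level $j\ge0$ are the $2^j$ half-open intervals $I=(I^-,I^+]$ of length $T2^{-j}$ that partition $(0,T]$. The sum \eqref{eq:E} runs over all levels, and we denote its term indexed by $I$ by $\varepsilon_I$.

\subsection{Lower bounds}

Lemma \ref{lem:track} shows that the scheme can accept a budget close to $\vartheta$ only if a control of small energy nearly cancels $W$ on the support of $\mu$.

\begin{lemma}[An accepted budget gives a tracking control]\label{lem:track}
Suppose $V_i^0(x_0,z)\le0$, and put $\delta=(z-\vartheta)^++h$. There are adapted controls $a_k$ such that, with $\alpha=a_k$ on $[t_k,t_{k+1})$,
\begin{equation}
\E\int|W+\mathcal Ku|\,d\mu+\E\int_0^{t_+}|u|^2ds\lesssim\delta.\label{eq:track}
\end{equation}
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:track}.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumptions \ref{as:smooth}--\ref{as:order} and \ref{as:diff} hold.
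\begin{enumerate}
\item If $r\ge2$, then $\vartheta_i^h-\vartheta_i\gtrsim\mathcal E_h$.
\item If $r\ge1$ and $\mu$ has a nonzero absolutely continuous part, then $\vartheta_i^h-\vartheta_i\gtrsim h^{2r/(4r-1)}$.
\item Suppose $\mu$ has an atom at $t_c$ and, for some $l\in(0,t_c]$, the term $\kappa\int_{t_c-l}^{t_c}|\alpha-\alpha_*|\,ds$ can be added to the right side of \eqref{eq:growth} whenever $\tau\ge t_+$. Then $\vartheta_i^h-\vartheta_i\gtrsim h^{1/2}$.
\end{enumerate}
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:lower}.

The linear growth in part 3 arises when the control is saturated just before the contact; see Section \ref{sec:ex}.

A wider stencil can correlate the jumps in $x$ and $z$ and so violate Assumption \ref{as:diff}. Theorem \ref{thm:stencil} shows that this does not help at a nonresonant touch point.

\begin{theorem}[Lower bound for every fixed stencil]\label{thm:stencil}
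Suppose Assumptions \ref{as:smooth}--\ref{as:order} hold with $r\ge2$, and $\mu$ has an atom at $t_c$. Suppose $\mathbf n(t_c,t_c)\cdot d\ne0$ for all $d\in\Z^{n+1}$ with $d_z\ne0$, and $\lambda L$ stays a fixed positive distance from $\Z$. Then every scheme \eqref{eq:scheme} satisfies
\[
\vartheta_i^h-\vartheta_i\gtrsim h^{(2r-1)/(4r-3)}.
\]
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:lower}.

\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions \ref{as:smooth}--\ref{as:interior} hold with $r\ge1$. Then every scheme \eqref{eq:scheme} satisfies
\[
\vartheta_i^h-\vartheta_i\le C\big(\mathcal E_h+h^{\frac12+\frac1{5r}}\big).
\]
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:upper}.

The proof cancels all of the noise at coarse time scales, and only unusually large increments at fine scales. This avoids the logarithmic factor that the maximum over time would otherwise introduce.

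\subsection{Exact orders}

\begin{corollary}[Exact convergence orders]\label{cor:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:diff} hold. If $r\ge2$, then
\begin{equation}
\vartheta_i^h-\vartheta_i\asymp\mathcal E_h,\qquad h^{\frac{2r-1}{4r-3}}\lesssim\mathcal E_h\lesssim h^{\frac{2r}{4r-1}}.
\label{eq:main}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $r\ge1$ and $\mu$ has a nonzero absolutely continuous part, then $\vartheta_i^h-\vartheta_i\asymp h^{2r/(4r-1)}$.
\item Let $r\ge2$ and $s\in[0,1]$. Suppose the dyadic intervals of length $l$ have mass $O(l^s)$ each, and $O(l^{-s})$ of them have positive mass. Then
\[
\vartheta_i^h-\vartheta_i\asymp h^{(2r-1+s)/(4r-3+2s)}.
\]
This includes every finitely supported $\mu$, with $s=0$.
\end{enumerate}
\end{corollary}
\textbf{Proof.} Suppose $O(l^{-s})$ intervals of each length $l$ have positive mass. Their contribution to $\mathcal E_h$ is $O(\min\{\sqrt{hl},hl^{2-2r-s}\})$. If $2r-2+s>0$, these bounds decay geometrically on both sides of $l=h^{1/(4r-3+2s)}$, so
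\[
\mathcal E_h\lesssim h^{(2r-1+s)/(4r-3+2s)}.
\]
If instead the intervals have mass $O(l^s)$, then $\varepsilon_I\gtrsim\mu(I)\min\{\sqrt{hl},hl^{2-2r-s}\}$. Summing over a level with $l\asymp h^{1/(4r-3+2s)}$ gives the reverse inequality.

Every $\mu$ satisfies the first hypothesis with $s=1$ and the second with $s=0$. This proves the bounds on $\mathcal E_h$ in \eqref{eq:main}. For $r\ge2$ we have $\frac12+\frac1{5r}\ge\frac{2r-1}{4r-3}$, so the extra term in Theorem \ref{thm:upper} is $O(\mathcal E_h)$. For $r=1$ it is $h^{7/10}\le h^{2/3}$. All claims now follow from Theorems \ref{thm:lower} and \ref{thm:upper}. \qed

\section{Examples}
\label{sec:ex}

Unless stated otherwise, the scheme in this section satisfies Assumption \ref{as:diff}. A unit mass at $t$ is written $\mathbf 1_t$.

\subsection{A point mass below a ceiling}

Consider the time-invariant problem
\[
\dot{\mathrm x}_1=\mathrm x_2,\qquad \dot{\mathrm x}_2=\alpha-1,\qquad c=x_1,\qquad L=\ell+\tfrac12a^2-\theta x_1,\qquad g=0,
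\]
with $\tau_*=T>1$ and $A=[-\bar a,\bar a]$ for large $\bar a$. The constant $\theta$ rewards altitude. For a given $\mu$, set
\[
\alpha_*(s)=\tfrac\theta2(T-s)^2-\int_{[s,T]}(t-s)\,d\mu(t).
\]
If $c_*=0$ on the support of $\mu$, the terms linear in $u$ cancel and $\Lambda(T,\alpha)=\frac12\|u\|_{L^2}^2$.

For Problem 1, take $\ell$ large and positive. Then $Y(\tau,\alpha_*)\le\vartheta-(T-\tau)$. For Problem 2, take $\ell$ large and negative. The measures below vanish near $T$, so $\mu((\tau,T])\lesssim T-\tau$, and therefore
\[
\Lambda(\tau,\alpha)\ge\Lambda(T,\alpha)+(|\ell|-C)(T-\tau)
\]
with $C$ independent of $\ell$. Thus parts 2 and 3 of Assumption \ref{as:growth} hold in either problem. The order is $r=2$, and it remains to check part 1.

\emph{Touch point.} Let $\theta=0$ and $\mu=b\mathbf 1_{t_c}$, with $b>0$ and $0<t_c<T$. The trajectory
\[
\mathrm x_{*1}(s)=-\tfrac12(t_c-s)^2-\tfrac b6\big((t_c-s)^+\big)^3
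\]
corresponds to $\alpha_*$ and is negative except at $t_c$. Corollary \ref{cor:main} gives
\[
\vartheta_i^h-\vartheta_i\asymp h^{3/5}.
\]
If the same constraint is written as $c=\sqrt2\,x_1$, then $\mathbf n(t_c,t_c)=(\sqrt2,0,1)/w(t_c)$. Theorem \ref{thm:stencil} then gives the lower bound $h^{3/5}$ for every scheme \eqref{eq:scheme} in which $\lambda\sup|L|$ stays below a constant less than one.

\emph{Boundary arc.} Let $\theta=2$, $0<t_c<\min\{2b,T-1\}$, and
\[
\mu=b\mathbf 1_{t_c}+2\,dt|_{[t_c,T-1]}+2\cdot\mathbf 1_{T-1}.
\]
Then $\alpha_*(s)$ equals $1+(t_c-s)^2-b(t_c-s)$ before $t_c$, equals $1$ on $[t_c,T-1]$, and equals $(T-s)^2$ afterwards. Take
\[
\mathrm x_{*1}(s)=\tfrac1{12}(t_c-s)^4-\tfrac b6(t_c-s)^3<0\qquad(0\le s<t_c).
\]
The trajectory stays on the ceiling during $[t_c,T-1]$ and then falls. Corollary \ref{cor:main} gives
\[
\vartheta_i^h-\vartheta_i\asymp h^{4/7}.
\]

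In the two cases, the map $(t_c,b)\mapsto x_0$ has Jacobian $-t_c^3/3-bt_c^4/12$ and $-bt_c^4/12$, respectively, and $\vartheta$ is a polynomial in $(t_c,b)$. So both rates hold on open sets of initial states on which the value is analytic.

\emph{Saturated control.} Let $\theta=0$, $A=[-\bar a,-1]$, and $\mu=b\mathbf 1_{t_c}$ with $1<bt_c<\bar a$. Take $\alpha_*(s)=-\max\{1,b(t_c-s)\}$ and the trajectory through $(0,0)$ at $t_c$. Its altitude is strictly concave, so $t_c$ is the only contact, and
\[
\Lambda(T,\alpha)=\tfrac12\|u\|_{L^2}^2+\int_0^T\big(1-b(t_c-s)^+\big)^+|u(s)|\,ds .
\]
Part 3 of Theorem \ref{thm:lower}, with $l=1/(2b)$, gives $\vartheta_i^h-\vartheta_i\gtrsim h^{1/2}$. Hence Assumption \ref{as:interior} cannot be dropped from Theorem \ref{thm:upper}.

\subsection{Prescribed order and multiplier}

Let $r\ge2$, and let $\mu\ge0$ be any nonzero finite measure with compact support in $(1,2)$. For $r=1$, require in addition a continuous density. Take $T=4$, $\tau_*=3$, $(t_-,t_+)=(1,2)$, and the integrator chain $\mathrm x_1^{(r)}=\alpha$ with $x_0=0$. Set
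\[
\alpha_*(s)=-\int_{[s,T]}\frac{(t-s)^{r-1}}{(r-1)!}\,d\mu(t),\qquad c(t,x)=x_1-\mathrm x_{*1}(t)-\varphi(t),
\]
where $\varphi\ge0$ is smooth, vanishes on the support of $\mu$, and is positive outside $(1,2)$. The function $c$ is $C^2$. Let $A$ be a large symmetric interval, $L=1+a^2/2$, and $g=-t+(-1)^iB(t-3)^2$ with $B>0$.

For $\tau\ge2$,
\[
\Lambda(\tau,\alpha)=\tfrac12\int_0^\tau|u|^2ds+(-1)^iB(\tau-3)^2 .
\]
In Problem 1, $Y(\tau,\alpha_*)\le\vartheta-B(\tau-3)^2$. In Problem 2, $\Lambda\ge B-C$ for $\tau<2$ and large $B$. So Assumptions \ref{as:smooth}--\ref{as:interior} hold, with an optimal terminal time in the interior of the horizon. Atoms, smooth densities, and self-similar Cantor measures realize every exponent in Corollary \ref{cor:main}.

\section{Conclusion and Future Work}
\label{sec:concl}

Under Assumptions \ref{as:smooth}--\ref{as:diff}, the accuracy of the augmented HJ method for a constraint of order $r\ge2$ is determined, up to constants, by the multiplier through \eqref{eq:E}. The error is smaller than the general bound $h^{1/2}$, but it is at least of order $h^{3/5}$, even where the value is analytic.

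The exact order remains open for games with an active second player, for several constraints, and for costs that peak before the last contact. It would also be useful to replace the global condition \eqref{eq:growth} by a local one, and to learn whether stencils that grow as $h\to0$ can do better.

\appendices

\section{Proof of Lemma \ref{lem:noise}}
\label{app:noise}

The bound $\nu\lesssim1$ follows from the number and size of the jumps. Summation by parts gives $|m|+|W|\lesssim\nu$, since the integrands in \eqref{eq:W} have uniformly bounded variation. Doob's inequality gives $\E\nu^2\lesssim h$.

By Burkholder's inequality, a sum of $N$ martingale differences of size $O(h)$ has $L^q$ norm at most $C_qh\sqrt N$. Now
\[
W(t)=\gamma_0(t)\Phi(t,0)\int_{(0,t]}\Phi(0,s)\,dM^x(s)-m(t).
\]
The integral and $m$ are martingales of this kind, and $\gamma_0(t)\Phi(t,0)$ is Lipschitz. This proves \eqref{eq:moment}. It also shows that $W$ changes by $O(h)$ within a time step.

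For \eqref{eq:compare}, expand $\mathbf f$ in the control around $a_k$. The linear term has mean zero, so
\[
\int_{t_k}^{t_{k+1}}\mathbf f(s,X,\alpha)\,ds=\Delta\mathbf f(t_{k+1},X(t_k),a_k)+O\Big(h^2+\int_{t_k}^{t_{k+1}}|\alpha-a_k|^2ds\Big).
\]
The chain and the perturbed trajectory have the same noise. The discrete Gr\"onwall inequality and the Lipschitz continuity of $c$ and $g$ give \eqref{eq:compare}. \qed

\section{Proof of Lemma \ref{lem:expand}}
\label{app:expand}

Let $e(t)=\int_{(0,t]}\Phi(t,s)\,dM^x(s)$ and $e_u(t)=\int_0^t\Phi(t,s)G(s)u(s)\,ds$. Then $\gamma_0e=W+m$ and $\gamma_0e_u=\mathcal Ku$.

(i) Gr\"onwall's inequality gives $|X-\mathrm x_*|\lesssim\nu+\|u\|_{L^2(0,t)}$ on $[0,t]$. Taylor's formula and a second application give
\[
X(t)-\mathrm x_*(t)=e(t)+e_u(t)+O\big(\nu^2+\|u\|_{L^2(0,t)}^2\big).
\]
Expanding $c$ proves \eqref{eq:expc}.

(ii) Let $\mathrm x$ be the noise-free trajectory for $\alpha$, and write $\rho=\rho(\tau,\alpha)$. We have $X-\mathrm x=O(\nu)$. If $\tau<t_+$, then $\rho\ge\tau_*-t_+$, and \eqref{eq:expL} follows from $\tilde\Lambda-\Lambda=O(\nu)$ and $m=O(\nu)$.

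Let $\tau\ge t_+$. Since $A$ is bounded, $\|u\|_{L^1(0,\tau)}\lesssim\rho$, and hence $|\mathrm x-\mathrm x_*|\lesssim\rho$ on $[0,\tau]$. On this interval,
\[
f(s,X,\alpha)-f(s,\mathrm x,\alpha)=F(s)(X-\mathrm x)+O\big(\nu(\nu+\rho+|u(s)|)\big),
\]
so $X-\mathrm x=e+O(\nu^2+\nu\rho)$. Expand $L$, $g$, and $c$ in the same way. Up to $O(\nu^2+\nu\rho)$, the difference $\tilde\Lambda(\tau)-\Lambda(\tau,\alpha)$ equals
\[
\int_0^\tau D_xL\,e\,ds+D_xg(\tau,\mathrm x_*(\tau))e(\tau)+\int\gamma_0e\,d\mu-M^z(\tau)=\int_{(0,\tau]}(p_\tau,-1)\,dM,
\]
where $p_\tau$ is defined like $p$ with $\tau$ in place of $\tau_*$. We have $p_\tau(s)-p(s)=v\Phi(\tau,s)$ for a row vector $v=O(|\tau-\tau_*|)$. Replacing $p_\tau$ by $p$ therefore changes the integral by $ve(\tau)=O(\nu\rho)$. By Fubini's theorem,
\[
\int_{(0,\tau]}(p,-1)\,dM=\int_{(0,\tau]}w\,dm=m(\tau)+\int m(t\wedge\tau)\,d\mu(t).
\]
This proves \eqref{eq:expL}.

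(iii) We have $\partial_t[\gamma_j(t)\Phi(t,s)]=\gamma_{j+1}(t)\Phi(t,s)$. So the derivatives in $t$ of $\gamma_0(t)\Phi(t,s)G(s)$ of order less than $r-1$ vanish at $t=s$, and the derivative of order $r-1$ is bounded. This proves \eqref{eq:kernel}.

Put $\Gamma=\gamma_{r-1}G$, and solve $\dot e_u=Fe_u+Gu$, $e_u(0)=0$, with the feedback
\[
u=-\Gamma^\top|\Gamma|^{-2}\big(y^{(r)}+\gamma_re_u\big).
\]
Then $(\gamma_0e_u)^{(j)}=\gamma_je_u$ for $j<r$, and $(\gamma_0e_u)^{(r)}=-y^{(r)}$. Hence $\mathcal Ku=-y$. The feedback is causal, and Gr\"onwall's inequality gives both norm bounds. \qed

\section{Proof of Lemma \ref{lem:track}}
\label{app:track}

(i) \emph{A dominating martingale.} Choose $a_k$ to attain the minimum in $(S_kV_i^{k+1})(\xi_k)$. In Problem 1, put $\hat\tau=\tau_*$. In Problem 2, let $\hat\tau$ be the first $t_k$ at which $k=K$ or $g-z_k\le(S_kV_2^{k+1})(\xi_k)$, and use $a_k=\alpha_*(t_k)$ from then on. Write $\rho=\rho(\hat\tau,\alpha)$. Since $\alpha_*$ has bounded variation,
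\begin{equation}
\|u\|_{L^2(0,t_+)}^2\le\rho^2+Ch.\label{eq:urho}
\end{equation}

By \eqref{eq:alg}, the process $V_i^k(\xi_k)$, stopped at $\hat\tau$, is a supermartingale with nonpositive initial value. Let $v$ be its martingale part, normalized by $v(0)=0$ and constant between grid times. Then $v$ dominates the stopped process. By \eqref{eq:alg} and \eqref{eq:compare}, there is $C_0$ such that
\begin{equation}
\Sigma(t)\coloneqq v(t)-\tilde c(t)+C_0h\ge0\quad(t\le\hat\tau),\qquad v(\hat\tau)\ge\tilde Y(\hat\tau)-z-C_0h.
\label{eq:slack}
\end{equation}

(ii) \emph{The slack and the energy are small.} Define the martingale $\beta(t)=v(t)-m(t\wedge\hat\tau)$ and the random variable
\[
R\coloneqq\beta(T)+\int\beta\,d\mu=\int_{(0,T]}w\,d\beta .
\]
It has mean zero. From \eqref{eq:slack},
\[
v(T)+\int v\,d\mu=\big(1+\mu((\hat\tau,T])\big)v(\hat\tau)+\int_{[0,\hat\tau]}v\,d\mu\ge\tilde\Lambda(\hat\tau)+\int_{[0,\hat\tau]}\Sigma\,d\mu-C\delta.
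\]
Apply \eqref{eq:expL} and \eqref{eq:growth} to each realization of $(\hat\tau,\alpha)$, and use Young's inequality on $\nu\rho$. This gives
\begin{equation}
R\ge\int_{[0,\hat\tau]}\Sigma\,d\mu+\tfrac12\Lambda(\hat\tau,\alpha)-C(\delta+\nu^2).\label{eq:R}
\end{equation}
The first two terms on the right are nonnegative. Since $\E R=0$ and $\E\nu^2\lesssim\delta$,
\begin{equation}
\E\int_{[0,\hat\tau]}\Sigma\,d\mu+\E\Lambda(\hat\tau,\alpha)+\E\rho^2\lesssim\delta,\qquad \E|R|=2\,\E R^-\lesssim\delta.
\label{eq:small}
\end{equation}

(iii) \emph{The dominating martingale is close to $m$.} The process $R_t=\int_{(0,t]}w\,d\beta$ equals $\E[R\mid\mathcal F(t)]$, so $\E|R_t|\lesssim\delta$. We have $\beta(t)=\int_{(0,t]}w^{-1}dR_s$, and $w^{-1}$ is deterministic and monotone with values in $(0,1]$. Summation by parts gives $\E|\beta(t)|\lesssim\delta$ for every $t$.

Let $t$ be in the support of $\mu$. If $t\le\hat\tau$, then $\tilde c(t)-m(t)=\beta(t)-\Sigma(t)+C_0h$. If $t>\hat\tau$, then $\rho\ge\tau_*-t_+$, and so $|\tilde c(t)-m(t)|\lesssim1\lesssim\rho^2$. Hence $\E\int|\tilde c-m|\,d\mu\lesssim\delta$. Since $c_*(t)=0$, combining this with \eqref{eq:expc}, \eqref{eq:urho}, and \eqref{eq:small} proves \eqref{eq:track}. \qed

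\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:stencil}}
\label{app:lower}

Take any grid value $z$ with $V_i^0(x_0,z)\le0$, and use the controls of Lemma \ref{lem:track}. Each claimed lower bound is much larger than $h$, so it suffices to prove it for $\delta=(z-\vartheta)^++h$.

(i) \emph{One time window.} Let $2\Delta\le l\le t\le t_+$, and write
\[
W(t)+(\mathcal Ku)(t)=Z+N+\int_{t-l}^t\gamma_0(t)\Phi(t,s)G(s)u(s)\,ds,\qquad N=\int_{(t-l,t]}\mathbf n(t,s)\,dM(s).
\]
Here $Z$ is $\mathcal F(t-l)$-measurable and $\E[N\mid\mathcal F(t-l)]=0$. The sum $N$ has $\asymp l/h$ terms. By Assumption \ref{as:diff}, each has conditional variance $\gtrsim h^2$, so $\E N^2\gtrsim hl$. Burkholder's inequality gives $\E N^4\lesssim(hl)^2$. By H\"older's inequality,
\[
\E|N|\ge(\E N^2)^{3/2}(\E N^4)^{-1/2}\gtrsim\sqrt{hl}.
\]
Jensen's inequality gives $\E|Z|\le\E|Z+N|$, and thus $\E|N|\le2\,\E|Z+N|$. With \eqref{eq:kernel} and the Cauchy-Schwarz inequality, we obtain
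\begin{align}
\sqrt{hl}&\lesssim\E|W(t)+(\mathcal Ku)(t)|+l^{r-1}\,\E\int_{t-l}^t|u|\,ds\label{eq:window1}\\
&\le\E|W(t)+(\mathcal Ku)(t)|+l^{r-1/2}\Big(\E\int_{t-l}^t|u|^2ds\Big)^{1/2}.\label{eq:window2}
\end{align}

(ii) \emph{One dyadic interval.} Define a measure on $[0,t_+]$ by
\[
d\Theta=\E|W+\mathcal Ku|\,d\mu+\E|u|^2\,dt.
\]
Its mass is $O(\delta)$ by \eqref{eq:track}. Let $I$ be dyadic with $2\Delta\le|I|\le t_-$, and put $I'=(I^--|I|,I^+]$. Apply \eqref{eq:window2} with $l=|I|$ at each $t\in I$ in the support of $\mu$. Either $\Theta(I')\gtrsim h|I|^{2-2r}$, or $\E|W(t)+(\mathcal Ku)(t)|\gtrsim\sqrt{h|I|}$ at all these $t$. In both cases,
\begin{equation}
\varepsilon_I\lesssim\Theta(I').\label{eq:local}
\end{equation}

(iii) \emph{Part 1 of Theorem \ref{thm:lower}.} Call $I$ \emph{heavy} if $\mu(I)|I|^{2r-3/2}>\sqrt h$, and \emph{light} otherwise. For heavy $I$ we have $\varepsilon_I=h|I|^{2-2r}$. Subintervals of a light interval are light. For a maximal light interval $Q$,
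\[
\sum_{I\subset Q}\varepsilon_I\lesssim\mu(Q)\sqrt{h|Q|}\le h|Q|^{2-2r},
\]
and $Q$ is either $(0,T]$ or a child of a heavy interval. The intervals longer than $t_-$ contribute $O(h)$. Therefore
\[
\mathcal E_h\lesssim h+\sum_{I\text{ heavy},\ |I|\le t_-}h|I|^{2-2r}.
\]

Heavy intervals have length $\gtrsim h^{1/(4r-3)}$. So there are finitely many, and \eqref{eq:local} applies to those in the last sum. Go through them in order of nondecreasing length, and keep $I$ if $I'$ is disjoint from $I_0'$ for every $I_0$ kept earlier. Charge each discarded $I$ to a kept $I_0$ with $|I_0|\le|I|$ and $I'\cap I_0'\ne\emptyset$.

A given $I_0$ is charged $O(1)$ times at each level. Since $r\ge2$, the terms charged to it are bounded by a geometric series with sum $O(h|I_0|^{2-2r})=O(\varepsilon_{I_0})$. By \eqref{eq:local} and disjointness,
\[
\mathcal E_h\lesssim h+\sum_{I_0\text{ kept}}\Theta(I_0')\lesssim\delta .
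\]

(iv) \emph{Part 2 of Theorem \ref{thm:lower}.} Sum \eqref{eq:local} over one level with $|I|\asymp h^{1/(4r-1)}$. Each point lies in at most two of the intervals $I'$. If $\mu'$ is the density of the absolutely continuous part of $\mu$, then
\[
\delta\gtrsim h^{2r/(4r-1)}\sum_I\min\{\mu(I),|I|\}\ge h^{2r/(4r-1)}\int_0^T\min\{\mu',1\}\,dt,
\]
and the last integral is positive.

(v) \emph{Part 3 of Theorem \ref{thm:lower}.} The strengthened growth condition gives $\int_{t_c-l}^{t_c}|u|\,ds\lesssim\Lambda(\hat\tau,\alpha)$ when $\hat\tau\ge t_+$. The same holds when $\hat\tau<t_+$, because then $\Lambda\gtrsim1$. By \eqref{eq:small} and \eqref{eq:track}, the right side of \eqref{eq:window1} at $t=t_c$ is $O(\delta)$. As $l$ is fixed, $\delta\gtrsim\sqrt h$.

(vi) \emph{Theorem \ref{thm:stencil}.} Take $t=t_c$ and $l=h^{1/(4r-3)}$. By left-continuity, $\mathbf n(t_c,s)\to\mathbf n(t_c,t_c)$ as $s\uparrow t_c$. The stencil is finite, so the nonresonance hypothesis gives
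\[
|\mathbf n(t_c,s)\cdot(d-d')|\gtrsim|d_z-d_z'|\qquad(d,d'\in D,\ s\in(t_c-l,t_c]).
\]
Taking $d$ and $d'$ independent with law $\pi$, we get
\[
\operatorname{Var}_\pi(\mathbf n(t_c,s)\cdot d)\gtrsim\operatorname{Var}_\pi(d_z)\ge\operatorname{dist}(\lambda L,\Z)^2\gtrsim1,
\]
because $d_z$ is an integer with mean $-\lambda L$. This replaces Assumption \ref{as:diff} in (i). Now \eqref{eq:window2} and \eqref{eq:track} give $\sqrt{hl}\lesssim\delta+l^{r-1/2}\sqrt\delta$. Hence
\[
\delta\gtrsim\min\{\sqrt{hl},\,hl^{2-2r}\}=h^{(2r-1)/(4r-3)}.
\]
This completes both proofs. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Put $\epsilon=1/(20r)$, $h_1=h^{1/2+1/(5r)}$, and $\bar{\mathcal E}=\mathcal E_h+h_1$. Then $h\le\bar{\mathcal E}\lesssim\sqrt h$. Choose $J$ so that $l_J=T2^{-J}$ lies in $(\frac12h^{1/(2r)},h^{1/(2r)}]$. In this proof, all dyadic intervals in sums have levels $1,\dots,J$ unless a level is specified.

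(i) \emph{A causal expansion of the noise.} Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\hat I$ the parent of $I$, define
\[
\omega_I=W(I^+)-W(I^-),\qquad \phi_I(t)=\phi\big((t-I^+)/|I|\big),\qquad \psi_I=\phi_I-\phi_{\hat I}.
\]
We have $|\psi_I|\le1$, and $\psi_I$ vanishes outside $(I^+,I^++3|I|)$. In particular, $\omega_I$ is known before $\psi_I$ becomes nonzero.

The increment over a parent is the sum of the increments over its children, and $\phi_{(0,T]}=0$ on $[0,T]$. Telescoping gives
\[
W_J\coloneqq\sum_{I\text{ of level }J}\omega_I\phi_I=\sum_I\omega_I\psi_I\qquad\text{on }[0,T].
\]
Also, $W_J(t)$ is a convex combination of values of $W$ at times within $2l_J$ of $t$.

Let $\Omega$ be the event that
\[
|W(t)-W(s)|\le h^{-\epsilon}\sqrt{h\max\{|t-s|,l_J\}}\qquad\text{for all }s,t\in[0,T].
\]
By \eqref{eq:moment} with large $q$, a given pair of grid times exceeds a quarter of this bound with probability $O(h^3)$. There are $O(h^{-2})$ pairs, $W$ changes by $O(h)$ within a step, and $h=o(l_J)$. Hence $\mathbb P(\Omega^c)\lesssim h$ for any adapted controls. On $\Omega$ we have $|W-W_J|\le2h_1$.

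(ii) \emph{Thresholds and a margin.} Let $I^*$ be the half-open interval concentric with $I$ and nine times as long. Call $I$ \emph{quiet} if $\mu(I^*)\sqrt{h|I|}\le h|I|^{2-2r}$. Subintervals of a quiet interval are quiet. Let $\mathcal Q$ be the family of maximal quiet intervals among levels $1,\dots,J$.

If $I$ is not quiet, then $h|I|^{2-2r}$ is at most the sum of the terms of \eqref{eq:E} over the intervals of the same level in $I^*$. Each $Q\in\mathcal Q$ has level $1$ or a parent that is not quiet. Consequently,
\begin{equation}
\sum_{I\text{ not quiet}}h|I|^{2-2r}+\sum_{Q\in\mathcal Q}h|Q|^{2-2r}\lesssim\bar{\mathcal E}.\label{eq:account}
\end{equation}

Set $\theta_I=0$ if $I$ is not quiet, and $\theta_I=\sqrt{h|Q|}\,(|I|/|Q|)^{1/4}$ if $I\subset Q\in\mathcal Q$. Define
\[
\hat\omega_I=\begin{cases}\omega_I&\text{if }\theta_I<|\omega_I|\le h^{-\epsilon}\sqrt{h|I|},\\0&\text{otherwise.}\end{cases}
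\]
Let $\chi_Q$ be a translate and dilate of a fixed smooth function, with $0\le\chi_Q\le1$, support in $Q^*$, and $\chi_Q=1$ on $[Q^-,Q^++3|Q|]$. Put
\[
y_1=20\sum_{Q\in\mathcal Q}\sqrt{h|Q|}\,\chi_Q,\qquad y_0=\sum_I\hat\omega_I\psi_I+y_1 .
\]
At any time, at most three of the $\psi_I$ of each level are nonzero, and $3\sum_{j\ge0}2^{-j/4}<20$. So $\sum_I\theta_I|\psi_I|\le y_1$. On $\Omega$ we have $|\omega_I-\hat\omega_I|\le\theta_I$ for every $I$. Together with \eqref{eq:account}, this gives
\begin{equation}
-2h_1\le y_0-W\le2y_1+2h_1\quad\text{on }\Omega,\qquad \int y_1\,d\mu\lesssim\bar{\mathcal E}.\label{eq:sandwich}
\end{equation}

(iii) \emph{The energy of $y_0$.} For any coefficients $b_I$,
\begin{equation}
\Big\|\sum_Ib_I\psi_I^{(r)}\Big\|_{L^2(\R)}^2\lesssim\sum_Ib_I^2|I|^{1-2r}.\label{eq:orth}
\end{equation}
To see this, let $|I_2|=2^j|I_1|$ with $j\ge0$. One integration by parts gives
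\[
|\langle\psi_{I_1}^{(r)},\psi_{I_2}^{(r)}\rangle|\le\|\psi_{I_1}^{(r-1)}\|_{L^1}\|\psi_{I_2}^{(r+1)}\|_{L^\infty}\lesssim|I_1|^{2-r}|I_2|^{-r-1}.
\]
The corresponding term in the square is therefore at most a constant times
\[
2^{-j}b_{I_1}^2|I_1|^{1-2r}+2^{-2j}b_{I_2}^2|I_2|^{1-2r}.
\]
For each $j$, a given $I_1$ has $O(1)$ partners with overlapping support, and a given $I_2$ has $O(2^j)$. Summing proves \eqref{eq:orth}. The same proof applies to the functions $\chi_Q$.

By \eqref{eq:moment}, $\E\hat\omega_I^2\lesssim h|I|$ for all $I$. For $I\subset Q\in\mathcal Q$ we have the better bound
\[
\E\hat\omega_I^2\le\theta_I^{-8r}\,\E|\omega_I|^{2+8r}\lesssim h|I|\,(|I|/|Q|)^{2r}.
\]
Hence $\sum_{I\subset Q}|I|^{1-2r}\E\hat\omega_I^2\lesssim h|Q|^{-2r}\sum_{I\subset Q}|I|^2\lesssim h|Q|^{2-2r}$. Now \eqref{eq:orth} and \eqref{eq:account} give
\begin{equation}
\E\|y_0^{(r)}\|_{L^2(\R)}^2\lesssim\bar{\mathcal E}.\label{eq:energy}
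\end{equation}
The upper cutoff on $\hat\omega_I$ also gives the deterministic bound
\[
\|y_0^{(r)}\|_{L^\infty}\lesssim h^{-\epsilon}\sqrt h\,l_J^{1/2-r}\lesssim h^{1/(5r)}.
\]
Since $y_0$ is supported in a fixed bounded interval, its lower derivatives satisfy the same two bounds.

(iv) \emph{The control.} Let $\eta=C_1\bar{\mathcal E}$, with $C_1$ to be chosen. The constants below do not depend on $C_1$, provided $h$ is small enough. Let $z$ be the least grid value with $z\ge\vartheta+(1+|\mu|)\eta$.

Fix a smooth function $\zeta$ that vanishes near $0$ and equals $1$ on $[t_-,\infty)$. By Lemma \ref{lem:expand}, choose $u$ with
\[
\mathcal Ku=-\zeta\,(y_0+\eta)\quad\text{on }[0,t_+],
\]
and set $u=0$ afterwards. Write $\|u\|$ for its $L^2$ norm. By (iii), $\E\|u\|^2\lesssim\bar{\mathcal E}+\eta^2$, and $\|u\|_{L^\infty}\to0$ uniformly as $h\to0$. By Assumption \ref{as:interior}, both $\alpha=\alpha_*+u$ and $\alpha_*-u$ take values in $A$.

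The restriction of $u$ to $[0,t_{k+1})$ depends only on those $\omega_I$ with $I^+<t_{k+1}$, and these are $\mathcal F_k$-measurable. We can therefore construct the chain step by step, taking $a_k\in A$ to be the mean of $\alpha$ on $[t_k,t_{k+1})$. The estimates in (i)--(iii) hold for all adapted controls, so they apply to this chain. The error in \eqref{eq:compare} is $O(h+\|u\|^2)$, since $\alpha_*$ has bounded variation.

(v) \emph{The constraint and the cost.} Define
\[
\mathcal R=h_1+\nu^2+\|u\|^2+\int y_1\,d\mu+\mathbb I_{\Omega^c},\qquad\text{so that}\qquad\E\mathcal R\lesssim\bar{\mathcal E}+\eta^2 .
\]
We claim that
\begin{equation}
\tilde c(t)\le m(t)-\eta+C\mathcal R,\qquad \tilde Y(\tau)-z\le m(\tau)-\eta+C\mathcal R\label{eq:dominate}
\end{equation}
for all $t\le T_i$, for all $\tau$ in Problem 1, and for $\tau=\tau_*$ in Problem 2. On $\Omega^c$ this follows from boundedness, so assume that $\Omega$ occurs.

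For $t\in[t_-,t_+]$, \eqref{eq:expc} reads $\tilde c-m=c_*+W-y_0-\eta+O(\mathcal R)$. With \eqref{eq:sandwich}, this proves the first inequality there and also gives
\begin{equation}
-\int(\tilde c-m)\,d\mu\le|\mu|\eta+C\mathcal R.\label{eq:price}
\end{equation}
For the other $t\le T_i$, we have $c_*\le-2\kappa_1$ for a fixed $\kappa_1>0$. By Young's inequality,
\[
\tilde c-m\le-2\kappa_1+C(\nu+\|u\|)\le-\kappa_1+C\mathcal R,
\]
which suffices because $\eta\le\kappa_1$ for small $h$. In Problem 1, the same argument and part 3 of Assumption \ref{as:growth} prove the second inequality for $\tau<t_+$.

For $\tau\ge t_+$, \eqref{eq:expL} and \eqref{eq:price} give
\begin{equation}
\tilde Y(\tau)-\vartheta-m(\tau)\le\Lambda(\tau,\alpha)+C\nu|\tau-\tau_*|+|\mu|\eta+C\mathcal R.\label{eq:cost}
\end{equation}
The functional $\Lambda(\tau_*,\cdot)$ is nonnegative and vanishes at $\alpha_*$. Its linear terms cancel in the following sum, so
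\[
\Lambda(\tau_*,\alpha)\le\Lambda(\tau_*,\alpha_*+u)+\Lambda(\tau_*,\alpha_*-u)\lesssim\|u\|^2 .
\]
By the choice of $z$, this proves the claim at $\tau=\tau_*$. In Problem 1, we have $\alpha=\alpha_*$ after $t_+$ and $|\mathrm x-\mathrm x_*|\lesssim\|u\|$. Thus, for $\tau\ge t_+$,
\[
\Lambda(\tau,\alpha)-\Lambda(\tau_*,\alpha)=Y(\tau,\alpha)-Y(\tau_*,\alpha)\le-\kappa(\tau-\tau_*)^2+C\|u\|\,|\tau-\tau_*| .
\]
Inserting this in \eqref{eq:cost} and using Young's inequality completes the proof of \eqref{eq:dominate}.

(vi) \emph{The budget $z$ is accepted.} Use \eqref{eq:compare} to transfer \eqref{eq:dominate} to the chain, and take conditional expectations. For a suitable $C$, the martingale
\[
v_k=m(t_k)-\eta+C\,\E[\mathcal R\mid\mathcal F_k]
\]
dominates $c(t_k,x_k)$ whenever $t_k\le T_i$. It dominates $g(t_k,x_k)-z_k$ for every $k$ in Problem 1, and for the last $k$ with $t_k\le\tau_*$ in Problem 2.

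Start from the last $k$ with $t_k\le T_i$, where $V_i^k\le\max\{c,g-z\}$. Since
\[
(S_kV_i^{k+1})(\xi_k)\le\E[V_i^{k+1}(\xi_{k+1})\mid\mathcal F_k],
\]
backward induction in \eqref{eq:alg} gives $V_i^k(\xi_k)\le v_k$. In particular,
\[
V_i^0(x_0,z)\le-\eta+C_2(\bar{\mathcal E}+\eta^2),
\]
with $C_2$ independent of $C_1$. For $C_1=2C_2$ and small $h$, the right side is nonpositive. Hence $\vartheta_i^h\le z\le\vartheta+(1+|\mu|)\eta+h\le\vartheta_i+C\bar{\mathcal E}$. \qed

\end{document}
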